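# Fuzzy transitivity and convex decomposition; thresholds and an algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how strong a transitivity law must be if every fuzzy similarity relation on $n\ge3$ points that obeys it is to be a convex combination of hard equivalence relations. For Yager's family of laws, which runs from max-$\triangle$ ($p=1$) to max–min ($p\to\infty$), we find the exact answer for every $n$: the condition is $2^{1/p}\le (n-1)/(n-2)$. We also show that $2/(n-1)$ is the largest factor by which the off-diagonal grades of every max-$\triangle$ relation can be multiplied to make it decomposable. In both cases a decomposition of a rational relation can be computed in polynomial time. For an arbitrary t-norm we determine the largest admissible $n$ up to an absolute constant factor. For the product it is exactly 4.

**Key Words:** Convex decompositions, Cluster analysis, Similarity relations, Triangular norms, Clique partitioning polytope.

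## 1. Introduction

Bezdek and Harris [1] proposed to cluster a finite data set by writing a fuzzy similarity relation as a convex combination of hard equivalence relations. They showed that max-$\triangle$ transitivity is necessary for this, and sufficient only for $n\le3$ points. From Zadeh's work [2] they deduced that max–min transitivity is always sufficient, but it is so restrictive that the relations obeying it have no interior when $n\ge 3$. They left open the status of max-product transitivity, and asked for a characterization of the decomposable relations and for an efficient algorithm.

The set of decomposable relations is now called the clique partitioning polytope. Many necessary conditions for membership are known (Grötschel and Wakabayashi [3]; see Irmai *et al.* [4] for recent work). Its members are also the similarities that admit locality sensitive hashing in the sense of Charikar [5]. Chierichetti *et al.* [6] showed that deciding membership is NP-hard, so an efficiently checkable characterization cannot be expected. What remains of the programme in [1] is to find out which laws guarantee a decomposition, and to compute one when they do.

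The closest earlier work known to us concerns other conclusions. Moser [7] related transitivity to positive semidefiniteness. Deza and Maehara [8] proved that $\rho^c$ is Euclidean for every $n$-point metric $\rho$ when $0<c\le0.72/n$. Neither property implies decomposability. We know of no earlier exact threshold for decomposability between the two cases settled in [1].

Section 2 fixes notation. Section 3 gives a general criterion, based on merging two points at a time. In Section 4 we derive the main result, the exact threshold for Yager's laws [9]. We also find the exact shrinkage factor for max-$\triangle$ relations and settle the max-product question. Section 5 turns the criterion into a polynomial-time algorithm. Section 6 uses a different construction to treat all laws, up to a constant factor.

## 2. Hard and fuzzy relations

Let $X$ have $n$ points. A *relation* on $X$ is a symmetric matrix $R=[r_{xy}]$ with entries (*grades*) in $[0,1]$ and unit diagonal. Let $\mathscr R_n$ be the set of hard equivalence relations. We call $R$ *decomposable* if $R\in\operatorname{conv}(\mathscr R_n)$. Equivalently, there is a random hard partition that places $x$ and $y$ in one block with probability $r_{xy}$.

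A *conjunction* is a commutative operation $*$ on $[0,1]$, non-decreasing in each variable, with $a*1=a$. Thus $a*b\le a\wedge b$. The t-norms are the associative conjunctions. We write $\mathscr R_*(n)$ for the set of relations that are *max-$*$ transitive*:
$$r_{xz}\ge r_{xy}*r_{yz}\qquad\forall x,y,z. \tag{1}$$
Besides the minimum $\wedge$ and the product $\bullet$, we use Yager's conjunctions
$$a\,\triangle_p\,b=\max\Bigl\{0,\;1-\bigl((1-a)^p+(1-b)^p\bigr)^{1/p}\Bigr\},\qquad p>0. \tag{2}$$
A relation is max-$\triangle_p$ transitive exactly when $(1-r_{xy})^p$ is a pseudo-metric. The operation $\triangle$ of [1] is $\triangle_1$, and $\triangle_p\to\wedge$ as $p\to\infty$.

We need two necessary conditions. First, decomposable relations are positive semidefinite, since hard ones are. Second, for disjoint $S,T\subseteq X$ they satisfy the inequality [3]
$$\sum_{x\in S,\,y\in T}r_{xy}-\sum_{\{x,y\}\subseteq S}r_{xy}-\sum_{\{x,y\}\subseteq T}r_{xy}\le|S|, \tag{3}$$
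where $\{x,y\}$ denotes a pair of distinct points. Indeed, a block with $i$ points of $S$ and $j$ points of $T$ contributes $i-\frac12(i-j)(i-j+1)\le i$.

The *star of grade $a$* relates one point to each of the others with grade $a$, and has all other off-diagonal grades zero. By (1) and (3),
$$\text{the star is in }\mathscr R_*(n)\text{ if }a*a=0,\text{ and is decomposable only if }(n-1)a\le1. \tag{4}$$

## 3. Convex decomposition by contraction

If $R$ is max-$*$ transitive and $r_{xy}=1$, then rows $x$ and $y$ agree. Identifying all such points gives a *reduced* relation, with all off-diagonal grades below 1. Any decomposition of the reduced relation expands to one of $R$.

For a reduced relation $R$ and $x\ne y$, the *contraction* $R^{xy}$ is defined as follows. Replace $r_{xy}$ by 1, and for every other point $z$ replace both $r_{xz}$ and $r_{yz}$ by $m_z=r_{xz}\wedge r_{yz}$. This is the update rule of complete linkage, although $x,y$ need not be a closest pair. It preserves (1), because monotonicity of $*$ gives
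$$m_{z'}\ge m_z*r_{zz'}\qquad\text{and}\qquad r_{zz'}\ge m_z*m_{z'}.$$

**Theorem 3.1.** *Let $n\ge3$, let $*$ be a conjunction, and let $R\in\mathscr R_*(n)$. Let $G$ be the set of grades of $R$ lying in $(0,1)$. Suppose that some $\varphi:G\to(0,\infty)$ satisfies*
$$(n-2)\,\varphi(b)\,(b-a*b)\le\varphi(a)\,(1-a)\qquad\forall a,b\in G. \tag{5}$$
*Then $R\in\operatorname{conv}(\mathscr R_n)$.*

**Proof.** Let $\mathscr C$ be the class of max-$*$ transitive relations on at most $n$ points with grades in $G\cup\{0,1\}$. It is closed under reduction and contraction. We show that every reduced $S\in\mathscr C$ on $m\ge2$ points satisfies
$$S\in\operatorname{conv}\bigl(\{I_m\}\cup\{S^{xy}:x\ne y\}\bigr). \tag{6}$$
Each $S^{xy}$ reduces to a relation on $m-1$ points, so the theorem then follows by induction.

For real weights $W=[w_{xy}]$ on pairs, put $\langle W,S\rangle=\sum_{\{x,y\}}w_{xy}s_{xy}$. By the separation theorem, it suffices to show for every $W$ that one of the relations on the right of (6) has value at least $\langle W,S\rangle$.

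If no pair has both $s_{xy}>0$ and $w_{xy}>0$, then $\langle W,S\rangle\le0=\langle W,I_m\rangle$. Otherwise choose, among the pairs with $s_{xy}>0$, one that maximizes $w_{xy}/\varphi(s_{xy})$. Call the maximum $M>0$ and put $a=s_{xy}$. Contracting this pair gains $w_{xy}(1-a)$ on the pair itself.

Consider another point $z$. If $s_{xz}=s_{yz}$, neither grade changes. Otherwise suppose, by symmetry, that $b=s_{xz}>s_{yz}$. Then $b\in G$ and $s_{yz}\ge a*b$. Only $s_{xz}$ changes, and by (5) the loss is
$$w_{xz}(b-s_{yz})\le M\varphi(b)(b-a*b)\le\frac{M\varphi(a)(1-a)}{n-2}=\frac{w_{xy}(1-a)}{n-2}.$$
There are at most $n-2$ points $z$. Hence $\langle W,S^{xy}\rangle\ge\langle W,S\rangle$. □

Both sufficiency results of [1] are special cases. For $\triangle$ and $n=3$, take $\varphi=1$. For $\wedge$, let $\varphi$ fall by a factor $n$ from each grade to the next larger one.

Greedy contraction of a heaviest pair is a known clustering heuristic [10], and the duality between rounding and convex decomposition is standard [11]. The additional ingredient here is $\varphi$, which balances the weight of a pair against its grade.

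## 4. Exact thresholds

**Theorem 4.1.** *For $n\ge3$ and $p>0$,*
$$\mathscr R_{\triangle_p}(n)\subseteq\operatorname{conv}(\mathscr R_n)\iff 2^{1/p}\le\frac{n-1}{n-2}. \tag{7}$$

**Proof.** The grade $a=1-2^{-1/p}$ has $a\,\triangle_p\,a=0$. By (4), the inclusion forces $(n-1)a\le1$, which is the inequality in (7).

Conversely, assume that inequality, and put $c=1/p\le1$ and $F(y)=(1+y)^c-1$. For $y>0$,
$$\frac{F(y)}{yF'(y)}=\int_0^1\frac{F'(uy)}{F'(y)}\,du=\int_0^1\Bigl(\frac{1+y}{1+uy}\Bigr)^{1-c}du .$$
The integrand is non-decreasing in $y$, so $yF'(y)/F(y)$ is non-increasing. Let $\gamma=F'(1)/F(1)$. Then $\log F(y)-\gamma\log y$ is non-decreasing on $(0,1]$ and non-increasing on $[1,\infty)$. Therefore
$$F(y)\le F(1)\,y^{\gamma}\qquad\forall y>0. \tag{8}$$

Define $\varphi(a)=(1-a)^{p\gamma-1}$. For $a,b\in(0,1)$ put $s=1-a$ and $t=1-b$. By (2) and (8),
$$b-a\,\triangle_p\,b\le(s^p+t^p)^{1/p}-t=t\,F\bigl((s/t)^p\bigr)\le F(1)\,s^{p\gamma}\,t^{1-p\gamma}.$$
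Thus
$$\varphi(b)(b-a\,\triangle_p\,b)\le F(1)\,\varphi(a)(1-a).$$
Since $F(1)=2^{1/p}-1\le1/(n-2)$, Theorem 3.1 applies. □

The critical value of $p$ is 1 for $n=3$, about 1.71 for $n=4$, and asymptotic to $n\ln2$. In terms of distances the theorem reads as follows.

**Corollary.** *Let $n\ge3$ and $0<c\le\log_2\frac{n-1}{n-2}$. For every pseudo-metric $\rho:X\times X\to[0,1]$ there is a random hard partition that separates each pair $x,y$ with probability exactly $\rho(x,y)^c$. This fails for every larger $c$.*

So a single increasing change of grades, which fixes 0 and 1, makes all max-$\triangle$ relations on $n$ points decomposable. We next find the best linear change of the off-diagonal grades.

**Theorem 4.2.** *Let $n\ge3$ and $0\le\lambda\le1$. The relation $\lambda R+(1-\lambda)I_n$ is decomposable for every $R\in\mathscr R_\triangle(n)$ if and only if $\lambda\le2/(n-1)$.*

**Proof.** Necessity follows from (4), applied to the image of the star of grade $\frac12$.

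For sufficiency we may assume, by convexity, that $\lambda=2/(k+1)$, where $k=n-2$. Define a conjunction by $a*b=\max\{0,a+b-\lambda\}$ for $a,b\le\lambda$, and $a*b=a\wedge b$ otherwise. Then $\lambda R+(1-\lambda)I_n\in\mathscr R_*(n)$. With $a=\lambda u$, $b=\lambda v$ and $\psi(u)=\varphi(\lambda u)$, condition (5) becomes
$$2k\,\psi(v)\min\{v,1-u\}\le\psi(u)(k+1-2u). \tag{9}$$
Here $0<u,v\le1$, and $k+1-2u>0$ because $a<1$. Take
$$\psi(u)=1\quad(u\le\tfrac12),\qquad\psi(u)=\max\Bigl\{\frac12,\frac{2k(1-u)}{k+1-2u}\Bigr\}\quad(u>\tfrac12).$$
Then $0<\psi\le1$. There are three cases.

*Case 1: $u>\frac12$.* The left side of (9) is at most $2k(1-u)$, and the right side is at least this.

*Case 2: $u\le\frac12$, and either $v\le\frac12$ or $\psi(v)=\frac12$.* The left side is at most $k$, and the right side is at least $k$.

*Case 3: $u\le\frac12<v$ and $\psi(v)>\frac12$.* Put $s=2v-1$ and $m=\min\{s,1-2u\}$. Then $\psi(v)=k(1-s)/(k-s)$ and $2\min\{v,1-u\}=1+m$. The right side of (9) is at least $k+m$, so it suffices that
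$$k^2(1-s)(1+m)\le(k-s)(k+m).$$
Both sides are affine in $m\in[0,s]$. Since $k\ge1$, the inequality holds at $m=0$ and at $m=s$. □

Maximizing $\langle W,R\rangle$ over $\mathscr R_\triangle(n)$ is the usual linear relaxation of clique partitioning [3]. By Theorem 4.2 its value is at most $(n-1)/2$ times the hard optimum. The weights in (3) with $|S|=1$ and $|T|=n-1$ attain this ratio.

The max-product question needs only known tools.

**Theorem 4.3.** *We have $\mathscr R_\bullet(n)\subseteq\operatorname{conv}(\mathscr R_n)$ if and only if $n\le4$. The reverse inclusion fails for every $n\ge3$.*

**Proof.** Let $R\in\mathscr R_\bullet(n)$ with $n\le4$. For $L>0$, the function $\rho=\min\{-\ln r,L\}$ is a pseudo-metric. Every pseudo-metric on at most four points has the form $\sum_Sw_S\delta_S$ with $w_S\ge0$, where $\delta_S$ indicates the pairs separated by $S\subseteq X$ [12]. Select each $S$ independently with probability $1-e^{-w_S}$, and put two points together when no selected set separates them. They are then together with probability $e^{-\rho}$. Now let $L\to\infty$.

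For $n=5$, split $X$ into $S,T$ with $|S|=2$ and $|T|=3$. Use grade $3/4$ between the two sets and $9/16$ within each. This relation is max-product transitive, but the left side of (3) is $9/4>2$. For larger $n$, add points with grade zero to all others.

Finally, the relation whose only non-zero off-diagonal grades are $r_{xy}=r_{yz}=\frac12$ is decomposable and is not max-product transitive. □

## 5. Clustering by convex decomposition

Let $S$ be a max-$*$ transitive relation on $X$ that is not hard. Its *successors* are obtained by reducing $S$, forming the relations on the right of (6), and expanding these back to $X$. A hard relation is its own only successor.

Start with the list containing only $R$, and repeat the following steps until every member of the list is hard.

1. Replace the list by the list $S_1,\dots,S_q$ of all successors of its members.
2. Find a basic solution of $\sum_kc_kS_k=R$, $\sum_kc_k=1$, $c_k\ge0$.
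3. Delete every $S_k$ with $c_k=0$.

The procedure uses neither $*$ nor $\varphi$.

**Theorem 5.1.** *Let $R$ have rational grades and satisfy the hypotheses of Theorem 3.1. The procedure writes $R$ as a convex combination of at most $\binom n2+1$ hard equivalence relations, in time polynomial in the length of the input. In particular, it does so for rational relations of the following two kinds:*

- *members of $\mathscr R_{\triangle_p}(n)$ with $2^{1/p}\le(n-1)/(n-2)$;*
- *relations $\lambda R'+(1-\lambda)I_n$ with $R'\in\mathscr R_\triangle(n)$ and $\lambda=2/(n-1)$.*

**Proof.** All listed relations belong to $\mathscr C$. By (6), $R$ stays in the convex hull of the list, so Step 2 is feasible. After $j$ rounds, every member that is not hard reduces to at most $n-j$ points. Hence there are at most $n-1$ rounds.

A basic solution has at most $\binom n2+1$ non-zero coefficients, so each system has $O(n^2)$ equations and $O(n^4)$ unknowns. Its entries are 0, 1 or grades of $R$, and do not grow from round to round. A basic solution of such a system can be found in polynomial time [13]. □

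Pruning a distribution to a basic solution after each step is a device of Koller and Megiddo [14].

**Example.** Let $n=4$ and $r_{12}=r_{23}=r_{34}=\frac13$, with the other off-diagonal grades zero. This relation obeys the critical law of Theorem 4.1. The first round gives
$$R=\tfrac14R^{12}+\tfrac13R^{23}+\tfrac14R^{34}+\tfrac16I_4.$$
One basic solution in the second round gives weight $\frac13$ to each of
$$\{1,2\}\cup\{3,4\},\qquad\{1\}\cup\{2,3\}\cup\{4\},\qquad\{1\}\cup\{2\}\cup\{3\}\cup\{4\}.$$
The max–min transitive closure of $R$ has every off-diagonal grade equal to $\frac13$, so it suggests neither of the first two partitions.

## 6. A connection between $\mathscr R_*$ and $\operatorname{conv}(\mathscr R_n)$ for every conjunction

Define the *defect* of $*$ by
$$\varepsilon(*)=\sup_{0\le b\le a<1}\frac{b-a*b}{1-a}.$$
It vanishes only for $\wedge$. It turns out to govern decomposability for every law.

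**Theorem 6.1.** *Let $*$ be a conjunction.*

*(a) Let $R\in\mathscr R_*(n)$ and let $\Delta\ge2$ be an integer. Suppose that each point has positive grade with at most $\Delta$ others. If $\varepsilon(*)\le1/(20\Delta)$, then $R$ is decomposable.*

*(b) If $n\ge4$ and $\varepsilon(*)>1/(\lfloor n/2\rfloor-1)$, then some $R\in\mathscr R_*(n)$ is not positive semidefinite, and so is not decomposable.*

Part (a) with $\Delta=n-1$, together with part (b), gives the following.

**Corollary.** *If $0<\varepsilon(*)<\infty$, the largest $n$ for which $\mathscr R_*(n)\subseteq\operatorname{conv}(\mathscr R_n)$ satisfies*
$$\frac1{20\,\varepsilon(*)}\le n\le\frac2{\varepsilon(*)}+3.$$

For (a) we approximate each level set of $R$ from within by a hard partition, and then restore the missing grades by merging blocks in pairs. The first step uses a lemma on graphs. Write $N^k[x]$ for the set of points within $k$ steps of $x$, and $N[x]=N^1[x]$. For a partition $\Pi$, let $\Pi(x)$ be the block containing $x$.

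**Lemma 6.2.** *Let $Q$ be a partition of the vertices of a finite graph into cliques. There is a partition $\Pi$, whose blocks are unions of blocks of $Q$, such that $\Pi(x)\subseteq N^8[x]$ for every $x$, and*
$$|B\setminus\Pi(x)|\le2\,|B\setminus N[x]|\qquad\text{whenever }B\supseteq N^8[x]. \tag{10}$$

**Proof.** Call $x$ *dense* if $|N[x]|>\frac12|N^8[x]|$. If two dense points are within 7 steps, their neighbourhoods meet. Otherwise the one with the smaller neighbourhood would not be dense.

Choose a maximal set $C$ of dense points with pairwise disjoint neighbourhoods. Its members are more than 7 steps apart. For $c\in C$, let $K_c$ be the union of the blocks of $Q$ that meet $N^3[c]$. The sets $K_c$ are disjoint, and $K_c\subseteq N^4[c]$. Let $\Pi$ consist of these sets and the remaining blocks of $Q$. Then $\Pi(x)\subseteq N^8[x]$.

If $x$ is dense, $N[x]$ meets some $N[c]$ with $c\in C$. Then $N[x]\subseteq N^3[c]\subseteq\Pi(x)$, which gives (10). If $x$ is not dense, then $|B|\le2|B\setminus N[x]|$, which again gives (10). □

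**Proof of Theorem 6.1.** (a) Put $\varepsilon=1/(20\Delta)\le1/40$, $\kappa=1.1$, $\theta=0.8$ and $d(x,z)=1-r_{xz}$. The hypothesis gives
$$d(x,z)\le\max\{d(x,y),d(y,z)\}+\varepsilon\min\{d(x,y),d(y,z)\}. \tag{11}$$
Repeated halving of a chain, as in Gromov [15], shows that
$$\text{a chain of at most }2^j\text{ steps, each of length}\le s,\text{ has ends at distance}\le(1+\varepsilon)^js. \tag{12}$$

*(i) Single linkage blocks.* Let $Q_s$ be the partition into components of the graph $\{d\le s\}$. For $s\le\theta$ its blocks have diameter at most $\kappa s$. Indeed, $2^\Delta\ge\Delta+1$ and $(1+\varepsilon)^\Delta<\kappa$, so the ends of a path with at most $\Delta+1$ edges are within $\kappa s<1$ of each other. A simple path with $\Delta+1$ edges would therefore give its first point positive grade with $\Delta+1$ others. So all simple paths are shorter, and the bound follows.

Let $D_s(x,z)$ be the largest distance between a point of $Q_s(x)$ and a point of $Q_s(z)$. It is a non-decreasing step function of $s$, with $D_0=d$. Two applications of (11) give
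$$D_s\le\max\{d,\kappa s\}+2\varepsilon\kappa s\qquad(s\le\theta). \tag{13}$$

Call a symmetric function of $(x,z)$ *$s$-adapted* if it depends only on $Q_s(x)$ and $Q_s(z)$, and vanishes when these blocks coincide. It is then $u$-adapted for every $u\le s$.

*(ii) Level partitions.* For $0<t<1$, the blocks of $Q_{\theta t}$ are cliques of the graph $\{d\le t/(1+\varepsilon)^3\}$, because $\kappa\theta(1+\varepsilon)^3<1$. Lemma 6.2 gives a partition $\Pi_t$, which we choose to be piecewise constant in $t$. Let $E_t$ be its hard relation. By (12), the blocks of $\Pi_t$ have diameter at most $t$. Hence $\Pi_t$ refines $Q_t$, and
$$\ell_t=\mathbf 1[D_{\theta t}\le t]-E_t$$
is non-negative and $\theta t$-adapted. Applying (10) to $B=\{z:d(x,z)\le t\}$ gives
$$\sum_z\ell_t(x,z)\le2\,\#\{z:d(x,z)\le t<(1+\varepsilon)^3d(x,z)\}. \tag{14}$$

For $0\le u\le1$, let $A_u(x,z)$ be the measure of the set
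$$\{t\in(0,1):D_u(x,z)\le t<D_{\theta t}(x,z)\}.$$
Since $R=\int_0^1\mathbf 1[d\le t]\,dt$, we have
$$R=\int_0^1E_t\,dt+\int_0^1\ell_t\,dt+A_0. \tag{15}$$
We now write each of the last two terms as an integral over $u$ of non-negative $u$-adapted functions with small row sums.

*(iii) The second term.* Put $f_u=\int_{u/\theta}^1\ell_t\,\frac{dt}{\theta t}$ for $0<u<\theta$, and $f_u=0$ for $u\ge\theta$. Then $f_u$ is $u$-adapted, and $\int_0^1f_u\,du=\int_0^1\ell_t\,dt$. Only points $z$ with $0<d(x,z)<1$ are counted on the right of (14), and there are at most $\Delta$ of them. Hence
$$\sum_zf_u(x,z)\le\frac{2\Delta}{\theta}\cdot3\ln(1+\varepsilon)\le7.5\,\varepsilon\Delta. \tag{16}$$

*(iv) The third term.* Every $t$ counted in $A_u$ has $\theta t>u$, so $A_u(x,z)$ depends only on $Q_u(x)$ and $Q_u(z)$. If these blocks coincide and $\theta t>u$, then $D_{\theta t}\le\kappa\theta t<t$, so no $t$ is counted. Thus $A_u$ is $u$-adapted. It is a non-increasing step function of $u$, with $A_1=0$.

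Put $\eta=2\varepsilon\kappa$. Suppose that $t$ is counted in $A_0$ but not in $A_u$. Then $d\le t<D_s$, where $s=\min\{u,\theta t\}$. Since $\kappa s(1+2\varepsilon)<t$, inequality (13) forces $t<d+\eta u$. Therefore
$$A_0-A_u\le\eta u. \tag{17}$$

Define, entry by entry,
$$\bar A_u=\inf_{u\le s\le1}\bigl(A_s+\eta(s-u)\bigr).$$
This function is $u$-adapted. We have $\bar A_1=0$, and $\bar A_0=A_0$ by (17). For $u<u'$, the definition and the monotonicity of $A$ give
$$0\le\bar A_u-\bar A_{u'}\le\eta(u'-u).$$
Each entry of $\bar A_u$ is piecewise linear in $u$. Let $g_u$ be minus the right derivative. Then $g_u$ is $u$-adapted, $0\le g_u\le\eta$, and $\int_0^1g_u\,du=A_0$. Also $g_u(x,z)=0$ when $d(x,z)=1$. Hence
$$\sum_zg_u(x,z)\le\eta\Delta=2.2\,\varepsilon\Delta. \tag{18}$$

*(v) Merging blocks.* Fix $u\in(0,1)$ and put $h_u=f_u+g_u$. Since $\Pi_u$ refines $Q_u$, the function $h_u$ vanishes within the blocks of $\Pi_u$ and assigns a single weight to each pair of blocks. By (16) and (18), the total weight at any block is below $\frac12$.

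Treat the pairs of blocks in turn. Give each a subset of $[0,1]$ whose measure is its weight, disjoint from the subsets already given to pairs that share a block with it. There is room, because the weights at its two blocks sum to less than 1. Now choose a uniform point of $[0,1]$ and merge the pairs whose subsets contain it. These pairs are disjoint, so the resulting random hard relation has mean $E_u+h_u$.

Thus $E_u+h_u\in\operatorname{conv}(\mathscr R_n)$ for every $u$. By (15), $R=\int_0^1(E_u+h_u)\,du$ lies in $\operatorname{conv}(\mathscr R_n)$ too.

(b) Let $m=\lfloor n/2\rfloor$. Choose $b\le a<1$ such that $e=a*b$ satisfies $(m-1)(b-e)>1-a$. On points $x_1,\dots,x_m,y_1,\dots,y_m$ put
$$r_{x_iy_i}=a,\qquad r_{x_iy_j}=b,\qquad r_{x_ix_j}=r_{y_iy_j}=e\qquad(i\ne j).$$
If $n$ is odd, add a point with grade zero to all others. The triangles on the first $2m$ points have grades $(a,b,e)$, $(b,b,e)$ or $(e,e,e)$, so (1) holds. Let $v$ equal $1$ on the $x_i$, $-1$ on the $y_i$, and $0$ elsewhere. Then
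$$v^{\mathrm T}Rv=2m\bigl(1-a-(m-1)(b-e)\bigr)<0.\qquad\square$$

## 7. Conclusions

In Yager's family, the weakest law that guarantees convex decomposition on $n\ge3$ points has exponent $p=1/\log_2\frac{n-1}{n-2}$. Rational relations that obey it can be decomposed in polynomial time, so the clustering method proposed in [1] can be carried out on a full-dimensional class defined by a three-point condition. For an arbitrary conjunction, the defect determines the number of admissible points up to a constant factor.

Two matters remain open. We have proved a polynomial running time only under condition (5), and not for every relation covered by Theorem 6.1. Also, the constant 20 is unlikely to be best possible. Since $\varepsilon(\triangle_p)=2^{1/p}-1$ for $p\ge1$, Theorem 4.1 shows that no bound on the defect weaker than $\varepsilon(*)\le1/(n-2)$ can suffice for all conjunctions. We do not know whether this bound always does.
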